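# The optimal trade-off between estimation accuracy and information sharing on networks under weak selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collective estimation game of Wang et al., individuals on a network pay to pass their samples to their neighbors. Dense networks make shared samples useful, whereas sparse networks help sharing to evolve. We determine how far these two requirements can be reconciled on connected unweighted networks of $N$ individuals with equal sample sizes and costs, under death–birth updating and weak selection. Let $r$ be the benefit-to-cost ratio of sharing, and measure errors relative to that of an isolated individual. A regular network that favors sharing has full-sharing error above $1/(r+1)$, whatever its size. We prove that every network that favors sharing has full-sharing error above $\frac1{34}r^{-3/4}N^{-1/2}$. We then construct networks that attain this bound up to a constant factor, for all large $N$ and all $r$ between any fixed $r_0>1$ and $N^{2/3}/(\ln N)^6$. Thus, at any fixed ratio above one, the best networks raise the effective sample size under full sharing by a factor of order $\sqrt N$.

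## Introduction

Individuals who estimate the same quantity gain from pooling their observations, but each of them may prefer to receive without giving. Wang et al. [1] recently modeled this conflict as an evolutionary game on a network. They identified two competing quantities: the error when everybody shares, and the evolutionary success of sharing. They examined the resulting trade-off on five-node graphs and several random graph families, and found the best degree for regular graphs. Their work raises an extremal question. Among all networks on which selection favors sharing, how small can the full-sharing error be?

On regular graphs the answer follows from the rule $b/c>k$ [2, 3]. The degree must stay below the benefit-to-cost ratio, so the error cannot vanish as the population grows. On arbitrary graphs, the weak-selection condition can be computed from coalescing random walks [4, 5]. For the accumulated payoffs that arise here, it is known to require $b>c$ [6]. These results evaluate a given network, but they do not locate the best one.

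Several constructions combine cooperation with high connectivity. Fotouhi et al. [7] joined cliques through brokers, chains and stars, and also studied bipartite cores. With averaged payoffs, their thresholds for joined cliques grow with the clique size, and they asked for designs with a bounded threshold. Allen, Lippner and Nowak [8] found weighted isothermal graphs with a bounded threshold and a diverging arithmetic mean degree. They also bounded the threshold through the harmonic mean of the effective numbers of neighbors and the spectral gap, and left open whether such bounds exist for arbitrary graphs. Svoboda and Chatterjee [9] constructed amplifiers of cooperation for spatial games with strong selection.

The estimation task demands more than a large arithmetic mean degree. Its error is a mean of *reciprocal* degrees, so it vanishes only if almost everybody has many neighbors. We know of no earlier result that determines, in this sense, how well connected a network favoring cooperation can be.

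Here we answer the question under weak selection, for uniform samples and costs. The lower bound holds for every connected unweighted graph. The construction matches it in both $N$ and $r$, provided that $r$ is bounded away from one and is at most $N^{2/3}/(\ln N)^6$. At the top of this range, the error is already within a polylogarithmic factor of that of the complete graph.

## Results

### Model of collective estimation

We use the uniform case of the model in [1]. The population is a connected simple graph $G$ on $N\ge3$ nodes, with adjacency matrix $[w_{ij}]$ and degrees $w_i$. Each individual draws $s$ balls, with replacement, from a box with color distribution $\mathbf p$. Put $\gamma=1-\sum_\alpha p_\alpha^2>0$. An estimate based on $S$ samples has mean squared error $\gamma/S$.

A sharer ($x_i=1$) gives its samples to every neighbor, at cost $c>0$ per neighbor. A non-sharer ($x_i=0$) gives nothing. The reward is $R$ divided by the error, so the payoff is

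$$u_i=b\Big(1+\sum_l w_{il}x_l\Big)-c\,w_ix_i,\qquad b=\frac{Rs}{\gamma}.$$

We write $r=b/c$. At each step a uniformly chosen individual copies a neighbor, selected with probability proportional to its fitness $e^{\theta u}$.

### Theoretical analysis framework

Let $\rho_S$ and $\rho_W$ be the fixation probabilities of one uniformly placed sharer and non-sharer, respectively. Under rare exploration, the population spends a fraction $t_S=\rho_S/(\rho_S+\rho_W)$ of its time in the full-sharing state [10]. The long-run average error is [1]

$$\mathbb E[E_G]=\frac\gamma s\Big(1-t_S\big(1-\mathcal E(G)\big)\Big),\qquad \mathcal E(G)=\frac1N\sum_i\frac1{w_i+1}.$$

Here $\mathcal E(G)$ is the full-sharing error relative to that of an isolated individual. It is at least $1/N$, the value for the complete graph.

We say that $G$ **favors sharing** at ratio $r$ if $\partial t_S/\partial\theta>0$ at $\theta=0$. Equivalently, weak selection lowers the long-run error to first order. The best possible trade-off is described by

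$$\mathcal E^*(N,r)=\min\{\mathcal E(G): G\text{ has }N\text{ nodes and favors sharing at ratio }r\}.$$

### A lower bound for all networks

**Theorem 1.** *If a connected simple graph $G$ on $N\ge3$ nodes favors sharing at ratio $r$, then $r>1$, some node has degree below $2r+1$, and*

$$\mathcal E(G)>\frac1{34}\,r^{-3/4}N^{-1/2}.$$

The condition $r>1$ is due to McAvoy, Allen and Nowak [6]. The degree bound shows that strong heterogeneity is needed for a small error. If all degrees are within a factor $\alpha$ of each other, then $\mathcal E(G)>1/(\alpha(2r+1)+1)$. For regular graphs, the rule $k<r$ gives $\mathcal E(G)>1/(r+1)$.

The proof (Supplementary Section 2) rests on a probability distribution $q$ on the nodes, which records where ancestral lineages meet. Sharing is favored only if $q$ gives enough weight to low-degree nodes and their neighbors. A small error makes these nodes rare. It also bounds all effective resistances, which limits how strongly $q$ can concentrate on them.

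### Networks that attain the bound

**Theorem 2.** *For every $r_0>1$ there are constants $C$ and $N_0$ with the following property. If $N\ge N_0$ and $r_0\le r\le N^{2/3}/(\ln N)^6$, then some connected simple graph $G$ on exactly $N$ nodes favors sharing at ratio $r$ and satisfies*

$$\mathcal E(G)\le C\,r^{-3/4}N^{-1/2}.$$

The network has a small core and many dense communities (Supplementary Section 3). The core consists of order $r$ hubs with a common set of followers. Each community is attached to the hubs by a narrow stem. Almost all individuals live in the communities, which makes the error small. Lineages nevertheless meet mostly at the hubs, so the core decides the direction of selection.

Hubs, brokers and cliques are also the building blocks of [7]. What we add is a hierarchy of scales. Many small communities with short stems quickly separate two lineages that leave the core. Fewer and larger communities with longer stems then keep them apart for longer periods. At each scale there are enough communities that the two lineages rarely occupy the same one.

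### The optimal trade-off

Together, the theorems give

$$\mathcal E^*(N,r)=\Theta\big(r^{-3/4}N^{-1/2}\big)\qquad\text{for } r_0\le r\le \frac{N^{2/3}}{(\ln N)^6}, \tag{1}$$

for large $N$, with constants depending only on $r_0>1$. At a fixed ratio, this improves on every regular network that favors sharing by a factor of order $\sqrt N$.

A graph that favors sharing at one ratio does so at all larger ratios (Supplementary Section 2). Above the range in Eq. (1), the optimum therefore lies between $1/N$ and $O((\ln N)^{9/2}/N)$.

These bounds also give the reward needed for nearly complete pooling. By Theorem 1, an error of at most $a/N$ requires $r>(34a)^{-4/3}N^{2/3}$. By Theorem 2, the ratio $N^{2/3}$ suffices for an error within a polylogarithmic factor of $1/N$. A regular network needs $r=N^{1-o(1)}$ to do the same.

## Discussion

On regular networks, the reward alone caps the accuracy that is compatible with selection for sharing. This cap comes from homogeneity. Over all unweighted networks, a larger population can substitute for a larger reward, at the rate given by Eq. (1). The gain cannot reach everybody, since some individual always has fewer than $2r+1$ neighbors.

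For fixed $r>1$, all but a vanishing fraction of the individuals in our networks belong to cliques of size of order $\sqrt N$. Under accumulated payoffs, large cliques can thus be joined with a threshold arbitrarily close to one. The question of Fotouhi et al. [7] concerns averaged payoffs, which we do not treat.

Our results concern the first-order effect of selection on each fixed graph. In this regime $t_S$ is only slightly above $1/2$, so Eq. (1) describes the full-sharing error and not the time-averaged error. The best constants remain open, as does the exact order of $\mathcal E^*$ for $r>N^{2/3}/(\ln N)^6$.

## Methods

### Fixation probabilities under weak selection

Let $V=\sum_iw_i$, $\pi_i=w_i/V$, $P=[w_{ij}/w_i]$ and $L=I-P$. Let $\eta_{ij}$ be the expected meeting time of two independent rate-one random walks started at $i$ and $j$. The matrix $H=[\eta_{ij}]$ satisfies

$$\eta_{ii}=0,\qquad 2\eta_{ij}=1+(PH)_{ij}+(HP^{\mathsf T})_{ij}\quad(i\ne j). \tag{2}$$

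We use the weak-selection expansion of [4, 5], as specialized to this game in the Methods of [1]. After applying the reversibility of $P$, it reads

$$\rho_{S}=\frac1N+\frac{\theta V}{N}(b\mathcal B-c\,\mathcal C)+O(\theta^2),\qquad \rho_{W}=\frac1N-\frac{\theta V}{N}(b\mathcal B-c\,\mathcal C)+O(\theta^2),$$

where

$$\mathcal B=\sum_k\pi_k^2\big[(P^2-I)HP^{\mathsf T}\big]_{kk},\qquad \mathcal C=\sum_k\pi_k^2(P^2H)_{kk}.$$

Hence $G$ favors sharing exactly when $r\mathcal B>\mathcal C$.

### Random walks and electrical networks

Besides Thomson's and Dirichlet's principles for effective resistance [11], we use three standard facts.

* **(F1)** $\eta_{ik}\le\eta_{ij}+\eta_{jk}$. Indeed, among three coalescing walks, the first and third have met once both have met the second.
* **(F2)** $\eta_{\max}=\max_{i,j}\eta_{ij}$ is at most the largest expected hitting time of a single walk [11, Proposition 14.5].
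* **(F3)** In a connected multigraph, the expected commute time between two nodes equals the sum of all degrees times their effective resistance [12].

---

# Supplementary Information

Section 1 rewrites the condition for sharing in a form suited to both bounds. Section 2 proves Theorem 1, and Section 3 proves Theorem 2.

## 1. The condition for sharing

For probability vectors $\mu,\nu$, write $\eta(\mu,\nu)=\mu H\nu^{\mathsf T}$. We identify a node with its point mass, and write $P_k$ for row $k$ of $P$. Define

$$z_k=\eta(k,P_k),\qquad \tau_k=1+2z_k,\qquad q_k=\pi_k^2\tau_k,\qquad \sigma=\sum_k\pi_k^2.$$

Equation (2) becomes

$$LH+HL^{\mathsf T}=\mathbf 1\mathbf 1^{\mathsf T}-\operatorname{diag}(\tau). \tag{S1}$$

Multiplying by $\pi$ on both sides gives $\sum_kq_k=1$, the remeeting-time identity of [4].

For $k\neq j$, let

$$D_{kj}=\tfrac12\big[\eta(P_k,j)-\eta(k,P_j)\big]=\eta_{kj}-\tfrac12-\eta(k,P_j)=\tfrac12+\eta(P_k,j)-\eta_{kj}. \tag{S2}$$

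The three expressions agree by Eq. (2). Since $D_{jk}=-D_{kj}$, the following sum over unordered edges is well defined:

$$\Delta=\frac1{V^2}\sum_{\{k,j\}\text{ edge}}(w_k-w_j)D_{kj}. \tag{S3}$$

**Lemma 1.** *We have*

$$\mathcal B=\Delta-\sigma+\frac12\sum_k\frac{q_k}{w_k},\qquad \mathcal C=\frac12-\sigma-\Delta.$$

*Proof.* By antisymmetry and Eq. (S2),

$$\Delta=\frac1{V^2}\sum_kw_k\sum_{j\sim k}D_{kj}=\sum_k\pi_k^2\Big[z_k-\tfrac12-(P^2H)_{kk}\Big].$$

Since $\sum_k\pi_k^2z_k=(1-\sigma)/2$, this gives the formula for $\mathcal C$.

Next multiply Eq. (S1) on the left by $P$, and then also on the right by $P^{\mathsf T}$. As $P_{kk}=0$, the diagonal entries give, respectively,

$$(PHP^{\mathsf T})_{kk}=2z_k-(P^2H)_{kk}-1,$$

$$(P^2HP^{\mathsf T})_{kk}=(PHP^{\mathsf T})_{kk}-\tfrac12+\tfrac12\sum_jP_{kj}^2\tau_j.$$

Substitute these into $\mathcal B$, using $(HP^{\mathsf T})_{kk}=z_k$ and $\sum_k\pi_k^2P_{kj}^2=\pi_j^2/w_j$. ∎

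On a $k$-regular graph, $\Delta=0$ and $\sigma=1/N$. Lemma 1 then recovers the known condition $r(N/k-2)>N-2$.

**Lemma 2.** *On every connected graph, $\Delta\le\frac12\sum_kq_k(P^2)_{kk}$.*

*Proof.* As $t\to\infty$, the matrix $e^{-tL}He^{-tL^{\mathsf T}}$ converges exponentially to a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$. Moreover, $(P^2-I)\mathbf 1=0$. Integrating the derivative of this matrix and using Eq. (S1) gives

$$(P^2-I)H=\int_0^\infty(I-P^2)\,e^{-tL}\operatorname{diag}(\tau)\,e^{-tL^{\mathsf T}}dt.$$

Let $\mu_t=\mu^k_t$ be row $k$ of $e^{-tL}$, and use the ordinary Euclidean inner product. Every power series $F$ in $P$ satisfies $\pi_iF_{ik}=\pi_kF_{ki}$. Therefore

$$\mathcal C=\sum_kq_k\int_0^\infty\big\langle\mu^k_t(I-P^2),\mu^k_t\big\rangle\,dt.$$

We have $\mu_t(I-P^2)=-2\dot\mu_t-\ddot\mu_t$. Also $\|\mu_0\|^2=1$, $\|\mu_\infty\|^2=\sigma$ and $\langle\dot\mu_0,\mu_0\rangle=-1$. Integration by parts shows that the integral equals $\Gamma_k-\sigma$, where $\Gamma_k=\int_0^\infty\|\dot\mu_t\|^2dt$. By Lemma 1,

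$$\Delta=\sum_kq_k\big(\tfrac12-\Gamma_k\big).$$

The spectral theorem gives $(P^n)_{kk}\le(P^2)_{kk}$ for $n\ge2$. Hence

$$-\int_0^\infty e^{-t}\dot\mu_t(k)\,dt=1-\sum_{n\ge0}2^{-n-1}(P^n)_{kk}\ge\tfrac12-\tfrac14(P^2)_{kk}.$$

By Cauchy–Schwarz, $\Gamma_k\ge2\big(\frac12-\frac14(P^2)_{kk}\big)^2\ge\frac12-\frac12(P^2)_{kk}$. ∎

## 2. Lower bound on the full-sharing error

Put $\Phi=\sum_i1/w_i$. Then $\Phi>1$ and $\mathcal E(G)\ge\Phi/(2N)$. By Cauchy–Schwarz, $V\ge N^2/\Phi$.

### 2.1 Effective resistance and inverse degrees

Graph distances cannot be bounded by a constant multiple of $\Phi$, as Erdős, Pach and Spencer showed [13]. Effective resistances can.

**Lemma 3.** *In a connected simple graph, every effective resistance is at most $68\Phi$.*

*Proof.* Send a unit current between two nodes at effective resistance $\mathcal R$, and let $f$ be the voltage, with values in $[0,\mathcal R]$. The current flow is acyclic, so at most one unit passes through any edge or node. Thus $|f_i-f_j|\le1$ on edges, and $\sum_{j\sim i}|f_i-f_j|\le2$ for every $i$.

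Call a neighbor $j$ of $i$ *close* if $|f_i-f_j|\le4/w_i$. At least half of the neighbors of each node are close.

Start at any node. As long as the current node has a close neighbor of more than twice its degree, move to that neighbor. The process stops at a node $i$ with at least $w_i/2$ close neighbors, all of degree at most $2w_i$. These neighbors contribute at least $1/4$ to $\Phi$. Their voltages differ from that of the starting node by less than $4(1+\frac12+\frac14+\cdots)=8$.

Every point of $[0,\mathcal R]$ is within $1/2$ of the voltage of some node. So for each integer $n$ with $0\le17n\le\mathcal R$, the nodes with voltage in $(17n-8.5,\,17n+8.5)$ contribute at least $1/4$ to $\Phi$. These intervals are disjoint, and there are at least $\mathcal R/17$ of them. ∎

By (F2), (F3) and Lemma 3, $\tau_k\le1+136V\Phi\le137V\Phi$. Consequently,

$$q_k\le\frac{137\,w_k^2\,\Phi}{V}\le\frac{137\,\Phi^2}{N^2}\,w_k^2. \tag{S4}$$

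### 2.2 Proof of Theorem 1

By (F1), $(P^2HP^{\mathsf T})_{kk}\le(P^2H)_{kk}+z_k$, so $\mathcal B\le\mathcal C$. Suppose that $r\mathcal B>\mathcal C$. Since $\mathcal C\ge0$, we get $\mathcal B>0$ and $r>1$. In particular, sharing is also favored at every larger ratio.

Lemma 1 turns the condition into $2(r+1)\Delta+r\sum_kq_k/w_k>1+2(r-1)\sigma$. By Lemma 2,

$$\sum_kq_k\Big[(r+1)(P^2)_{kk}+\frac r{w_k}\Big]>1. \tag{S5}$$

If $\delta$ is the minimum degree, then $(P^2)_{kk}=w_k^{-1}\sum_{j\sim k}w_j^{-1}\le1/\delta$. Thus Eq. (S5) gives $\delta<2r+1$.

Now put $\kappa=10r$, and let $Q$ be the set of nodes of degree at most $\kappa$. Then $|Q|\le\kappa\Phi$. Define

$$\phi_k=\sum_{j\sim k,\ j\in Q}\frac1{w_j},\qquad Q'=\{k:w_k<\kappa\phi_k\}.$$

We have $\phi_k\le\Phi$ and $\sum_k\phi_k=|Q|$. It follows that

$$\sum_{k\in Q'}w_k\phi_k\le\kappa\sum_k\phi_k^2\le\kappa^2\Phi^2,\qquad \sum_{k\in Q}w_k\le\kappa^2\Phi\le\kappa^2\Phi^2.$$

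Also,

$$(P^2)_{kk}\le\frac2\kappa+\frac{\phi_k}{w_k}\mathbf 1_{k\in Q'},\qquad \frac1{w_k}\le\frac1\kappa+\frac1{w_k}\mathbf 1_{k\in Q}.$$

Divide Eq. (S5) by $r$, use $r+1<2r$, and apply Eq. (S4) to the terms with indicators. This gives

$$\frac1r<\frac5\kappa+\frac{137\,\Phi^2}{N^2}\cdot3\kappa^2\Phi^2.$$

Hence $\Phi^4>N^2/(82200\,r^3)$. Since $82200<17^4$, we obtain $\Phi>\frac1{17}r^{-3/4}N^{1/2}$. The bound $\mathcal E(G)\ge\Phi/(2N)$ completes the proof. ∎

## 3. Construction of the optimal networks

Fix a power of two $\Lambda\ge32$. Let $m$ be a power of two with $1\le m\le N^{2/3}/(\ln N)^6$. Throughout, $N$ is sufficiently large in terms of $\Lambda$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants, independent of $\Lambda$, $m$ and $N$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $\Lambda$ fixed, uniformly in $m$. The *volume* of a set of nodes is the sum of their degrees.

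### 3.1 The network

Let $M$ be the power of two with $N/4<m^{3/2}M^2\Lambda^{-1/4}\le N$. Put

$$Z=m^3M^2,\qquad J=\log_2(mM).$$

Then $M>\frac12(\ln N)^{9/2}$ and $J\le\log_2N$, so $\Lambda(1+J)^4\le M$. For $0\le j\le J$, define

$$\lambda_j=M2^{-j},\qquad n_j=\lceil1/\lambda_j\rceil,\qquad K_j=\Lambda(1+j)^3+\lfloor M4^{j-J}\rfloor,\qquad v_j=Z\lambda_jK_j^{-3/2}.$$

The $\lambda_j$ are the powers of two from $M$ down to $1/m$. The definitions give

$$K_0=\Lambda,\qquad K_j\le K_{j+1}\le11K_j,\qquad M\le K_J\le2M,\qquad v_j\ge4m^3\lambda_j\ge4m^2,$$

$$\sum_jK_j\le3M,\qquad \sum_jK_j\lceil\lambda_j\rceil\lesssim\Lambda M,\qquad \sum_jK_j^{-1/2}\le3\Lambda^{-1/2}. \tag{S6}$$

The graph has the following parts.

* **Core.** There is a set $A$ of $m$ mutually non-adjacent *hubs*. There are $\Lambda mM$ *followers*, each adjacent to all hubs and to nothing else.
* **Branches.** For each level $j$ there are $K_j$ branches, each consisting of a *stem* and a *community*. The stem is a path on $\lceil\lambda_j\rceil$ nodes. Its first node is adjacent to all hubs, and its last node is adjacent to $n_j$ nodes of the community. These two stem nodes may coincide.
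* **Communities.** For $j\ge1$, the community is a complete graph on $\lceil\sqrt{v_j}\rceil$ nodes. For $j=0$, it is an $X\times Y$ array in which two nodes are adjacent when they share a row or a column. Here $Y=M/\Lambda$.

It remains to choose $X$. The number $N'$ of nodes outside the level-0 communities satisfies

$$N'\lesssim\Lambda mM+\sqrt Z\sum_jK_j^{1/4}\lambda_j^{1/2}\lesssim\Lambda mM+m^{3/2}M^{7/4}=o(N).$$

The level-0 communities have $\Lambda XY=MX$ nodes in total. Take $X=\lfloor(N-N')/M\rfloor$, and add fewer than $M$ extra followers to obtain exactly $N$ nodes. Then $X\asymp\sqrt Z\Lambda^{-1/4}$, $X\ge Y\ge2$ and $X^2Y\asymp v_0$.

Each branch of level $j$ has two properties.

**(a)** Before attachment, its community is $d$-regular, with $m\le d\lesssim\sqrt{v_j}$. Its stem nodes have degree at most $2m$. Both the community and the whole branch have volume $\asymp v_j$, since the stem has volume at most $2m\lceil\lambda_j\rceil\le v_j$. In particular, $V\gtrsim\sum_jK_jv_j\ge\Lambda v_0$.

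**(b)** Merge the hubs into one node, and keep only the edges incident to the branch. Then every node of the branch is within effective resistance $4\lambda_j$ of the hubs.

To verify (b), send a unit flow evenly through the $m$ hub edges, along the stem, and evenly through the last $n_j$ edges. Its energy is

$$\frac1m+\lceil\lambda_j\rceil-1+\frac1{n_j}=\frac1m+\lambda_j\le2\lambda_j.$$

Continue to a target in the community by averaging the unit current flows from the $n_j$ entry nodes. By convexity, this adds at most the largest resistance in the community. That resistance is at most $2/m\le2\lambda_j$ for a complete graph, and at most $2\le2\lambda_0$ for the array. For a target in the stem, stop the flow there.

We can already bound the error. The contributions to $\Phi$ are at most $1$ from the hubs, $2\Lambda M$ from the followers and $O(\Lambda M)$ from the stems. Each complete community contributes at most $2$, and the arrays together contribute at most $M$. Thus

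$$\mathcal E(G)\le\frac\Phi N\lesssim\frac{\Lambda M}{N}\le\Lambda^{9/8}m^{-3/4}N^{-1/2}. \tag{S7}$$

Below, $h$ denotes any hub. Its degree satisfies $\Lambda mM\le w_h\lesssim\Lambda mM$. Since $v_0=(mM)^3\Lambda^{-3/2}$,

$$\sigma\le\frac{\max_iw_i}{V}\lesssim\frac{\Lambda mM+\sqrt{v_0}}{v_0}=o(1/m). \tag{S8}$$

### 3.2 Meeting times

**Lemma 4.** *In this graph, $\eta_{\max}\lesssim V^2/Z$.*

*Proof.* Write $p_t=e^{-tL}$ and $a_t=p_t(h,A)$. By the symmetry of the hubs and the spectral theorem, $a_t=\int e^{-\xi t}d\nu(\xi)$. Here $\nu$ is a probability measure on $[0,2]$ with $\nu(\{0\})=\pi(A)$. In particular, $a_t\ge\pi(A)$.

*Step 1: the return probability.* We claim that

$$\frac{a_t}{mw_h}\lesssim\frac1{U(t)},\qquad U(t)=mw_h+\sum_jK_j\min\{v_j,\ t/\lambda_j\}. \tag{S9}$$

Let $f_i=p_t(i,A)$, so that $f=a_t$ on $A$. Then

$$\sum_iw_if_i^2+t\sum_{\{i,k\}\text{ edge}}(f_i-f_k)^2=mw_h\int(1+\xi t)e^{-2\xi t}d\nu(\xi)\le mw_ha_t.$$

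The hubs contribute $mw_ha_t^2$ to the first sum. Now consider a branch of level $j$. If $f\ge a_t/2$ throughout it, its nodes contribute $\gtrsim v_ja_t^2$. Otherwise, by (b), its incident edges contribute at least $ta_t^2/(16\lambda_j)$. The left side is therefore $\gtrsim a_t^2U(t)$, which proves Eq. (S9).

*Step 2: summing over the scales.* The times $T_j=v_j\lambda_j=Z\lambda_j^2K_j^{-3/2}$ decrease with $j$. By (a), (b) and (F3), the expected time to reach $A$ from any node is $O(T_0)$. Choose $T\ge T_0$ with $T\asymp T_0$ such that, from any node, $A$ is reached by time $T$ with probability at least $1/2$.

We bound the integral of $U^{-2}$ on each scale:

$$\int_0^{T_J}\frac{dt}{U^2}\le\int_0^\infty\frac{dt}{(mw_h+mMt)^2}=\frac1{m^2Mw_h}\le\frac1Z,$$

$$\int_{T_{j+1}}^{T_j}\frac{dt}{U^2}\le\frac{\lambda_j^2}{K_j^2T_{j+1}}\lesssim\frac{K_j^{-1/2}}Z,\qquad \int_{T_0}^T\frac{dt}{U^2}\lesssim\frac{T_0}{(K_0v_0)^2}=\frac{K_0^{-1/2}}Z.$$

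By Eq. (S6), $\int_0^TU^{-2}dt\lesssim1/Z$.

*Step 3: meeting at a hub.* All hubs have the same neighbors, so a walk that has jumped at least once is equally likely to be at each of them. Thus $p_t(i,h)=p_t(i,A)/m$ for $i\notin A$, and

$$p_t(h',h)=\frac{a_t-e^{-t}}m+e^{-t}\mathbf 1_{h'=h}\qquad(h'\in A).$$

Since $T\asymp N^2/\Lambda$, we have $e^{-T}\le\pi(A)/2$. The choice of $T$ and the bound $a_t\ge\pi(A)$ now give $p_t(i,h)\ge\pi_h/2$ for all $i$ and all $t\ge T$.

From any starting nodes, two independent walks therefore spend expected time at least $Tm\pi_h^2/4$ at a common hub during $[T,2T]$. Given that they are at a common hub at some time in this interval, the strong Markov property bounds this expected time by

$$\Psi=\int_0^T\sum_{h'\in A}p_t(h,h')^2dt\le\frac12+\frac1m\int_0^Ta_t^2\,dt.$$

So they meet by time $2T$ with probability at least $Tm\pi_h^2/(4\Psi)$. Repeating this over successive intervals of length $2T$ gives

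$$\eta_{\max}\le\frac{8\Psi}{m\pi_h^2}\le V^2\left[\frac4{mw_h^2}+8\int_0^T\Big(\frac{a_t}{mw_h}\Big)^2dt\right]\lesssim\frac{V^2}Z.\qquad ∎$$

### 3.3 Concentration on the hubs

**Lemma 5.** *We have $q(A)\ge1-O(\Lambda^{-1/2})-o(1)$.*

*Proof.* Since $\eta_{\max}\ge1/2$, we have $\tau_k\le4\eta_{\max}$. Lemma 4 then gives $q_k\lesssim w_k^2/Z$. There are $O(\Lambda mM)$ followers and stem nodes, each of degree at most $2m$. Their total $q$-weight is $O(\Lambda/M)=o(1)$.

Fix a branch of level $j$. Let $f$ equal $1$ on its community and $0$ outside the branch, and let $f$ be harmonic at the stem nodes. Then $0\le f\le1$, and $\bar f=\sum_i\pi_if_i\lesssim v_j/V$. The current through the stem is $1/(\lambda_j+1/m)$, so $\sum_iw_i|(Lf)_i|\le2/\lambda_j$.

Multiply Eq. (S1) on both sides by the vector $(\pi_if_i)_i$. Reversibility and Lemma 4 give

$$\sum_kq_kf_k^2=\bar f^{\,2}-2\sum_{i,k}\pi_i(Lf)_i\,\eta_{ik}\,\pi_kf_k\le\bar f^{\,2}+\frac{4\bar f\,\eta_{\max}}{V\lambda_j}\lesssim\frac{v_j^2}{V^2}+K_j^{-3/2}.$$

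The left side bounds the $q$-weight of the community. Since $v_j\le v_0$, property (a) and Eq. (S6) show that all communities together have weight

$$\lesssim\frac{v_0}V+\sum_jK_j^{-1/2}\lesssim\Lambda^{-1/2}.\qquad ∎$$

### 3.4 The direction of selection

**Lemma 6.** *We have $\Delta-\sigma\ge\big(1-O(\Lambda^{-1/2})-o(1)\big)/(4m)$.*

*Proof.* We split the edge sum in Eq. (S3) into two parts.

*Edges within branches.* In a branch of level $j$, the endpoint degrees can differ only on three kinds of edge:

* the first stem edge, where they differ by at most $m$;
* the $n_j$ edges from the stem to the community, where they differ by $O(d)$;
* at most $n_jd$ community edges, where they differ by one.

By (a), the sum of the absolute degree differences over all branches is

$$\lesssim\sum_jK_jn_j\sqrt{v_j}=\sqrt Z\sum_jK_j^{1/4}\max\{\lambda_j,\lambda_j^{-1}\}^{1/2}\lesssim\sqrt Z\,M^{1/4}\big(\sqrt M+\sqrt m\big)\lesssim m^2M^{7/4}.$$

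All $|D_{kj}|$ are at most $\eta_{\max}$. By Lemma 4, these edges contribute $O(M^{-1/4}/m)=o(1/m)$ to $\Delta$ in absolute value.

*Edges at hubs.* Let $n_F$ be the number of followers and $n_B\le3M$ the number of branches, so that $w_h=n_F+n_B$. Put $z=z_h$ and $\varepsilon=(n_B+1)/w_h\le4/(\Lambda m)$.

By symmetry, $\eta_{hl}$ is the same for all hubs $h$ and followers $l$. Since $n_F\ge w_h/2$, it is at most $2z$. For distinct hubs and distinct followers, Eq. (2) gives

$$\eta_{hh'}=z+\tfrac12,\qquad \eta_{ll'}=\eta_{hl}+\tfrac12.$$

Thus $\eta_{il}\ge\eta_{ih}$ for every follower $i\ne l$. For the other $n_B+1$ neighbors $i$ of $h$, (F1) gives $\eta_{il}\ge\eta_{ih}-\eta_{hl}$. It follows that

$$\eta(P_h,l)\ge(1-2\varepsilon)z,\qquad \eta(h,P_l)=\Big(1-\frac1m\Big)\Big(z+\frac12\Big).$$

By Eq. (S2),

$$D_{hl}\ge\Big(1-\frac8\Lambda\Big)\frac z{2m}-\frac14.$$

If $i$ is the first node of a stem, then (F1) and the last form of Eq. (S2) give $D_{hi}\ge-z$. For such a node, $0\le w_h-w_i\le w_h$.

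Finally, $(1-5/\Lambda)w_h^2\le n_F(w_h-m)\le w_h^2$ and $mn_B\le3w_h/\Lambda$. The edges at the $m$ hubs therefore contribute to $\Delta$ at least

$$\Big(1-\frac{19}\Lambda\Big)\frac{\pi_h^2z}2-\frac{m\pi_h^2}4\ \ge\ \Big(1-\frac{19}\Lambda\Big)\frac{q(A)}{4m}-\frac\sigma2.$$

Here we used $q(A)=m\pi_h^2(1+2z)$ and $m\pi_h^2\le\sigma$. Lemma 5 and Eq. (S8) finish the proof. ∎

### 3.5 Proof of Theorem 2

Given $r_0>1$, choose $\zeta>0$ with $(1-\zeta)(r_0+1)>2$. By Lemma 6, we can fix $\Lambda$ and then $N_0$, both depending only on $r_0$, so that

$$\Delta-\sigma\ge\frac{1-\zeta}{4m}$$

for all $N\ge N_0$ and all admissible $m$.

For $r_0\le r\le N^{2/3}/(\ln N)^6$, let $m$ be the largest power of two not exceeding $(r+1)/(r_0+1)$. Then $1\le m\le r$, so $m$ is admissible. Lemma 1 gives $\mathcal B\ge\Delta-\sigma$ and $\mathcal C\le\frac12-(\Delta-\sigma)$. Hence

$$r\mathcal B-\mathcal C\ge\frac{(r+1)(1-\zeta)}{4m}-\frac12\ge\frac{(r_0+1)(1-\zeta)}4-\frac12>0,$$

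and the graph favors sharing. Since $m>r/(2(r_0+1))$, Eq. (S7) gives $\mathcal E(G)\le C\,r^{-3/4}N^{-1/2}$, with $C$ depending only on $r_0$. ∎
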